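# ALTERNATING NORMALIZATION OF GAUSSIAN NON-LOCAL FILTERS: UNIFORMLY BOUNDED, BUT ONLY FOR AN ODD NUMBER OF STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-local means (NLM) normalizes the rows of a Gaussian weight matrix. A variant designed for random column sampling normalizes the columns first, and is regarded as a step toward a doubly stochastic filter. We test this view by measuring the *influence* of a pixel, the total weight that it receives in the output. We fix the patch size $q$, use no search window, and take the worst case over all $n$-pixel images and all bandwidths. The answer depends on the parity of the number $t$ of alternating normalizations. For odd $t$, no influence exceeds $(4/3)^{q/2}$, and this constant is optimal for NLM. For every fixed even $t$, the worst influence grows polynomially in $n$, and so does every $\ell^p$ operator norm with $p<\infty$. For the two-step filter the worst influence is $n^{1/3}$, up to a power of $\log n$. An even number of steps cannot guarantee bounded influence until it is at least of order $(\log n)^{3/2}$.

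***Index Terms*—** Non-local means, Sinkhorn-Knopp balancing, column normalization, operator norms

## 1. INTRODUCTION

Non-local means [1] estimates each pixel of an image $g\in[0,1]^n$ by averaging the pixels whose surroundings resemble its own. If $x_i\in\mathbb R^q$ is the patch around pixel $i$ and $h>0$ is a bandwidth, the weights and their sums are

$$W_{ij}=e^{-\|x_i-x_j\|^2/h^2},\qquad d_i=\sum_j W_{ij}. \tag{1}$$

Write $\varphi_r$ and $\varphi_c$ for the operations that scale the rows, respectively the columns, of a matrix to unit sum. NLM returns $A_1g$, where $A_1=\varphi_r(W)$.

Chan, Zickler and Lu [2] accelerate NLM by computing only a random set of columns of $W$. A computed column can be divided by its sum at almost no cost, and they found that doing so improves the denoising. Their algorithm therefore approximates the second member of the sequence

$$A_1=\varphi_r(W),\qquad A_2=\varphi_r\varphi_c(W),\qquad A_{t+2}=\varphi_r\varphi_c(A_t). \tag{2}$$

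The filter $A_t$ uses $t$ normalizations, the last one on the rows. As $t\to\infty$ it converges to a doubly stochastic matrix [3].

Call the $j$th column sum of a filter the *influence* of pixel $j$. With the weights held fixed, it is the total change in the output caused by a unit change in $g_j$. In the limit of (2), every influence equals one. One would therefore expect the extra normalization in $A_2$ to restrain the most influential pixels.

In this paper, we show that it can do the opposite. Influence under NLM is bounded in terms of the patch size alone. The second normalization destroys this bound, the third restores it, and the alternation continues for every fixed number of steps.

### 1.1. Related Work

Doubly stochastic smoothing filters were advocated by Milanfar [4]. The authors of [2] later interpreted the even sequence in (2) through Gaussian mixtures [5], and observed that $A_2$ can perform worse than NLM on piecewise constant images. They give no bounds on influence. In plug-and-play reconstruction, the failure of kernel filters to be nonexpansive is handled by passing to an image-dependent norm [6].

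For $t=1$, boundedness is known. The covering lemma of kernel regression [7], [8, Ch. 10] bounds the column sums of $A_1$ by a constant obtained from a covering of $\mathbb R^q$. When the kernel is the indicator of a ball, Aldaz [9] identified the best constant. We have not found the best Gaussian constant in the literature. Our proof compares a sum of reciprocal degrees with a quadratic form, an idea related to the maximum diversity theorem of Leinster and Meckes [10]. The passage from $t=1$ to all odd $t$ uses the monotonicity of extreme line sums, which goes back to Sinkhorn [11].

Convergence rates for the Sinkhorn-Knopp scheme are usually stated for the marginal error summed over all lines, from [12] to the recent bounds of Wang [13] and He [14]. The slow instances in [14] are specially built block matrices. Our question concerns a single column of a Gaussian kernel matrix, for which the first step is already well behaved. To our knowledge, the failure at even steps has not been observed before. Our last construction borrows two ideas: the scheme behaves like a parabolic equation [15], and it maps Gaussian scalings to Gaussian scalings [16].

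### 1.2. Outline and Main Contributions

Section 2 sets up the filters. All lower bounds below are worst-case statements over images and bandwidths, at a fixed patch size. We make three contributions.

1. *A parity law*: For $1\le p<\infty$, the $\ell^p$ norm of $A_t$ is bounded uniformly in the image, its size and the bandwidth if and only if $t$ is odd (Corollary 1).

2. *Sharp bounds for the two filters compared in [2]*: The worst influence tends to $(4/3)^{q/2}$ for NLM, and equals $n^{1/3+o(1)}$ for the column-normalized filter (Theorems 1 and 2).

3. *Slow recovery*: Along even $t$, bounded influence requires at least a constant times $(\log n)^{3/2}$ steps (Theorem 3).

Section 4 explains what the even filters gain in exchange, and shows that milder column weights have the same defect. Section 5 concludes. The longer proofs are in Section 6.

## 2. THE FILTERS

Images are square with periodic boundary, and patches are $r\times r$ with $r$ odd, so $q=r^2$. Products and quotients of vectors are taken entrywise. Set

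$$v_0=\mathbf 1,\qquad v_{t+1}=1/(Wv_t).$$

Since $W$ is symmetric, induction on (2) shows that the filter and its vector of influences are

$$A_t=\operatorname{diag}(v_t)\,W\operatorname{diag}(v_{t-1}),\qquad c_t\overset{\text{def}}{=}A_t^T\mathbf 1=v_{t-1}/v_{t+1}. \tag{3}$$

Let $\|\cdot\|_p$ denote the $\ell^p$ operator norm. Then $\|A_t\|_1=\max_j c_t(j)$. The rows of $A_t$ sum to one, so Jensen's inequality gives

$$\|A_t\|_p\le\|A_t\|_1^{1/p}. \tag{4}$$

We study

$$\Gamma_{t,p}(n)\overset{\text{def}}{=}\sup\big\{\|A_t\|_p:\ g\in[0,1]^n,\ h>0\big\}.$$

**Lemma 1.** *For $t\ge1$, we have $v_{t+2}/v_t=1/c_{t+1}=A_{t+2}c_t$ and $c_{t+1}=A_t(1/c_t)$. Consequently,*

$$\max c_{t+2}\le 1/\min c_{t+1}\le\max c_t .$$

*Proof.* By (3), $A_{t+2}c_t=v_{t+2}\,(Wv_{t-1})=v_{t+2}/v_t$ and $A_t(1/c_t)=v_t\,(Wv_{t+1})=v_t/v_{t+2}$. A row-stochastic matrix cannot increase the largest entry of a vector. ∎

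The lemma compares largest influences only at steps of equal parity. To separate the two parities, we construct point sets on a line and realize them as images.

**Lemma 2.** *Let $y_1,\dots,y_N\in\mathbb R$ and $n\ge16qN$. There are $n$-pixel images and bandwidths whose weight matrices converge, after reordering the pixels, to a block diagonal matrix having $\big(e^{-(y_i-y_j)^2}\big)$ as one block.*

*Proof.* There is room for $N$ squares of size $r\times r$, each surrounded by background pixels. Fill the $i$th square with the value $y_i/r$ and the background with a value $b$, and take $h=1$. The centers of the squares have the required mutual weights. Every other patch contains a background pixel, so its weights to these centers vanish as $b\to\infty$. Each remaining weight is constant in $b$ or tends to zero. An affine change of gray scale, with the matching change of $h$, brings the image into $[0,1]$ without changing $W$. ∎

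Each $A_t$ is continuous in $W$ on the nonnegative matrices with unit diagonal. Lower bounds for points on a line therefore transfer to images, with arbitrarily small loss.

## 3. INFLUENCE ANALYSIS

**Theorem 1.** *For every odd $t$, every $h>0$ and any points $x_1,\dots,x_n\in\mathbb R^q$,*

$$\max_j c_t(j)\le(4/3)^{q/2}. \tag{5}$$

*For $t=1$ the constant is optimal, even for patches of images: $\Gamma_{1,1}(n)\to(4/3)^{q/2}$ as $n\to\infty$.*

**Remark 1.** The constant is approached by white Gaussian noise of variance $h^2/2$, at a pixel whose patch equals the mean. Since (5) holds for arbitrary points, it covers weighted patch norms. It also covers a Gaussian spatial factor, with $q+2$ in place of $q$. For instance, by (4), the untruncated Gaussian bilateral filter of any grayscale image has spectral norm at most $(4/3)^{3/4}<1.25$.

**Theorem 2.** *(a) Fix an even $t$. There is $\gamma=\gamma(t,q)>0$ such that, for all large $n$, some image and bandwidth give a column of $A_t$ with at least $\gamma n^{2/(t+4)}$ entries of size at least $\gamma$.*

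*(b) For $n\ge2$, every $h>0$ and any points $x_1,\dots,x_n\in\mathbb R^q$,*

$$\max_j c_2(j)\le C_q\,n^{1/3}(\log n)^{q/6},$$

*where $C_q$ depends only on $q$.*

In part (a), a single input pixel supplies a fixed fraction of polynomially many output pixels. Applying $A_t$ to the indicator of that pixel bounds every $\ell^p$ norm from below. Together with (4), this gives the parity law.

**Corollary 1.** *Fix $q$, $t$ and $1\le p<\infty$. Then $\sup_n\Gamma_{t,p}(n)<\infty$ if and only if $t$ is odd. Moreover, $\Gamma_{2,p}(n)=n^{1/(3p)+o(1)}$.*

**Example 1.** Let $q=1$, and take three gray values spaced $h\sqrt{\log100}$ apart. For $h=15/255$ the spacing is about 32 gray levels. Let the values occur $1$, $100$ and $10^6$ times, in increasing order. The weight sums are approximately $2.01$, $10100$ and $1000001$, and the NLM influences are approximately $0.498$, $0.025$ and $1.0001$.

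Under $A_2$, each of the 100 middle pixels gives weight about $0.20$ to the lone pixel, whose influence rises to about $21$. Hence $\|A_2\|_2>2$, while $\|A_t\|_2<1.0001$ for every odd $t$.

For large $t$, a different construction improves the exponent from order $1/t$ to order $1/\sqrt t$. It also allows $t$ to grow with $n$.

**Theorem 3.** *There is an absolute constant $\gamma>0$ such that, for $n\ge n_0(q)$ and every even $t\le(\log n)^{3/2}/500$,*

$$\log\Gamma_{t,1}(n)\ \ge\ \gamma\,\min\left\{\frac{\log n}{\sqrt t},\ \frac{(\log n)^{3/2}}{t}\right\}. \tag{6}$$

In this range the first term of the minimum tends to infinity. A constant bound on influence, which NLM has after one step, thus requires $\Omega((\log n)^{3/2})$ steps when their number is even.

## 4. DISCUSSIONS

### 4.1. What the Even Filters Gain

Lemma 1 and Theorem 1 give

$$\min_j c_t(j)\ge(3/4)^{q/2}\qquad\text{for even }t.$$

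For odd $t$, the identity $c_{t+1}=A_t(1/c_t)$ gives $\min c_t\le1/\max c_{t+1}$, which Theorem 2 makes polynomially small. So an odd filter never overuses a pixel but may almost discard one. An even filter never discards a pixel but may overuse one. This is compatible with the denoising gains measured in [2].

The average error does not reveal the difference, as a standard argument shows (cf. [12]). We have $(A_{t+1})_{ii}=(A_t)_{ii}/c_t(i)$. The diagonal entries start at $1/n$ or more and never exceed one, so

$$\sum_{t\ge1}\frac1n\sum_i\log\frac1{c_t(i)}\le\log n.$$

By Pinsker's inequality, the $t$th term is at least $E_t^2/2$, where $E_t=\frac1n\sum_i|c_t(i)-1|$. Also $E_{t+2}\le E_t$, because $c_{t+2}=A_{t+1}A_{t+2}c_t$ and $A_{t+1}A_{t+2}$ is symmetric and stochastic. Hence $E_t\le2\sqrt{(\log n)/t}$ for both parities. At even $t\approx(\log n)^{5/4}$, the average error tends to zero on all images while the worst influence tends to infinity.

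### 4.2. Other Column Weights

The sampler of [2] knows the sum $d_j$ of each column that it draws, so it could use any function of $d_j$ as a column weight. A natural compromise is $d_j^{-\alpha}$ with a small $\alpha>0$, as in diffusion maps [17]. This does not restore a uniform bound.

**Proposition 1.** *Fix $q$, and let $\psi:[1,\infty)\to(0,\infty)$ be continuous and nonincreasing. The column sums of $\varphi_r\big(W\operatorname{diag}(\psi(d_j))\big)$ are bounded over all image sizes, images and bandwidths if and only if $\inf\psi>0$.*

### 4.3. Scope

The supremum over $h$ matters. At a fixed bandwidth all weights are at least $e^{-q/h^2}$, so every influence is trivially at most $e^{2q/h^2}$. That bound is uninformative at practical bandwidths such as the one in Example 1. Our results treat the filter as a linear map with frozen weights, and they do not cover hard search windows. The constant in Theorem 3 is small, so that theorem is of asymptotic interest only.

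## 5. CONCLUSION

For Gaussian weights and a fixed patch size, a fixed number of alternating normalizations gives a uniformly bounded filter exactly when that number is odd. We found the best constant for one step and the exact growth exponent for two. We have not determined the best constants for odd $t\ge3$ or the exact exponents for even $t\ge4$, and we do not claim that (6) is tight.

## 6. APPENDIX: PROOFS

### 6.1. Proof of Theorem 1

By Lemma 1 it suffices to treat $t=1$. Rescale and translate so that $h=1$ and $x_j=0$. Put $F(x)=e^{-\|x\|^2/2}$ and $\xi_i=F(x_i)/d_i$. Since $W_{ij}=F(x_i)^2$,

$$c_1(j)=\sum_i\xi_iF(x_i)=\sum_i d_i\xi_i^2\ \ge\ \xi^TW\xi .$$

The inequality holds because the difference is $\frac12\sum_{i,l}W_{il}(\xi_i-\xi_l)^2$.

Let $\phi_s$ be the density of $N(0,sI_q)$, and let $\hat\xi(\omega)=\sum_l\xi_le^{\mathrm i\omega\cdot x_l}$. Then $\sum_i\xi_iF(x_i)=\int\hat\xi\,\phi_1$ and $\xi^TW\xi=\int|\hat\xi|^2\phi_2$. By the Cauchy-Schwarz inequality,

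$$c_1(j)^2\le\int\frac{\phi_1^2}{\phi_2}\cdot\int|\hat\xi|^2\phi_2=(4/3)^{q/2}\,\xi^TW\xi\le(4/3)^{q/2}c_1(j).$$

This proves (5).

For sharpness, take $h=1$ and independent $N(0,1/2)$ pixels, and then set the patch $x_j$ to zero. Each patch overlaps fewer than $4q$ others, so the empirical patch distribution $\mu_n$ converges weakly in probability to $\mu=N(0,I_q/2)$. Fix a sequence of images along which it converges. The functions $k_n(x)=\int e^{-\|x-y\|^2}\mu_n(dy)$ are uniformly Lipschitz, so they converge uniformly on compact sets to $2^{-q/2}e^{-\|x\|^2/2}$. Inserting compactly supported cutoffs that increase to one, we obtain

$$\liminf_n c_1(j)=\liminf_n\int\frac{e^{-\|x\|^2}}{k_n(x)}\,\mu_n(dx)\ge2^{q/2}\int e^{-\|x\|^2/2}\mu(dx)=(4/3)^{q/2}.$$

Finally, rescale each image into $[0,1]$, together with $h$. ∎

### 6.2. Proof of Theorem 2

*(a)* Let $t=2T$ and let $m$ be a large integer. For $k=0,\dots,T+1$, place $m^{e_k}$ points at $k\sqrt{\log m}$, where $e_k=k$ for $k\le T$ and $e_{T+1}=T+2$. The weight between levels $k$ and $l$ is $m^{-(k-l)^2}$.

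Write $\asymp$ for equality up to factors depending only on $t$. A sum over the levels is comparable to its largest term. Hence, at level $k$ and for $s\le T$,

$$v_{2s}\asymp m^{a_s(k)},\qquad v_{2s+1}\asymp m^{-e_k-b_s(k)},$$

where $a_0=0$ and

$$b_s(k)=\max_l\{e_l-e_k+a_s(l)-(k-l)^2\},\qquad a_{s+1}(k)=\min_l\{b_s(l)+(k-l)^2\}.$$

We claim that $a_s$ is the indicator of $\{T-s+1,\dots,T\}$ and $b_s$ is the indicator of $\{T-s,\dots,T\}$. Suppose $a_s$ has this form, as it does for $s=0$. The quantity $(l-k)-(l-k)^2$ vanishes for $l\in\{k,k+1\}$ and is at most $-2$ otherwise. Therefore

$$b_s(k)=\max\{a_s(k),a_s(k+1)\}\ \ (k<T),\qquad b_s(T)=1,\qquad b_s(T+1)=0.$$

So $b_s$ has the claimed form. Since $b_s$ takes only the values 0 and 1, the second recursion gives $a_{s+1}=b_s$, which completes the induction.

Let $j$ be the single point of level 0, and let $i$ be any of the $m$ points of level 1. By (3),

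$$(A_t)_{ij}\asymp m^{a_T(1)}\cdot m^{-1}\cdot m^{-b_{T-1}(0)}=1.$$

There are at most $2m^{T+2}$ points in all. Lemma 2, with $m=\lfloor(n/(32q))^{1/(T+2)}\rfloor$, proves (a).

*(b)* Put $\rho_i=\sum_lW_{il}/d_l$, so that $(A_2)_{ij}=W_{ij}/(d_j\rho_i)$. Since $1\le d_l\le n$, we have $\rho_i\ge d_i/n\ge1/n$.

Fix $j$. The indices $i$ with $\|x_i-x_j\|>h\sqrt{2\log n}$ have $W_{ij}\le n^{-2}$, and together they contribute at most 1 to $c_2(j)$. Using a grid, split the other indices into $J=O_q((\log n)^{q/2})$ groups, each of diameter at most $h$ in $\mathbb R^q$.

If $i$ lies in the group $Q$, then $\rho_i\ge e^{-1}\sum_{l\in Q}1/d_l$. Multiplying this bound by $\rho_i\ge d_i/n$ gives

$$\sum_{i\in Q}\frac1{\rho_i^2}\le\sum_{i\in Q}\frac n{d_i}\cdot\frac e{\sum_{l\in Q}1/d_l}=en .$$

Each entry of $A_2$ is at most 1, and hence at most its own $2/3$ power. Summing over the grouped indices, and using Hölder's inequality with $\sum_iW_{ij}/d_j\le1$, we get

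$$\sum_i(A_2)_{ij}\le\sum_i\Big(\frac{W_{ij}}{d_j}\Big)^{2/3}\Big(\frac1{\rho_i^2}\Big)^{1/3}\le(enJ)^{1/3}.\qquad∎$$

### 6.3. Proof of Theorem 3

We place a heavy atom beside an exponential ramp. The atom launches a front in the scaling vector, which travels down the ramp. When the front passes a point, the scaling there rises quickly, and Lemma 1 turns this rise into a large influence.

*Step 1: the measure.* Let $K$ be the standard normal density. For a measure $\mu$ on $\mathbb R$, define

$$K_\mu f(x)=\int K(x-y)f(y)\,\mu(dy),\qquad u_0=1,\quad w_s=K_\mu u_s,\quad u_{s+1}=1/K_\mu(1/w_s).$$

Multiplying $\mu$ or $K$ by a constant does not change $u_s$. So if $\mu$ is proportional to the counting measure of finitely many points, then $u_s=v_{2s}$ for these points, with $h^2=2$.

Let $B$ exceed a sufficiently large absolute constant, and let $S$ be an integer with $2\cdot10^4\le S\le B^{3/2}$. Put

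$$\theta=\min\{1/2,\,B/S\},\qquad\beta=\sqrt{B/S},\qquad\lambda=\sqrt{B/\theta}.$$

Then $\theta\ge B^{-1/2}$ and $10^4\le\theta S\le B$. It follows that

$$\lambda\ge\sqrt{2B},\qquad B^{1/4}\le\theta\lambda\le\sqrt{B/2},\qquad\beta\le\theta\lambda,\qquad\beta S\ge100\lambda. \tag{7}$$

Let $\mu$ have density $e^{\beta x}$ on $I=[-3\beta S,0]$, together with an atom of mass $M=e^{87B}$ at $a=6\sqrt B$. On $I$ the density lies in $[e^{-3B},1]$.

Call a point of $I$ *interior* if it is at distance at least $\theta\lambda$ from both ends. A normal distribution with an interior mean and variance at most 1 gives $I$ probability at least

$$1-2e^{-\sqrt B/2}\ge e^{-\theta}. \tag{8}$$

*Step 2: the scaling at the atom.* By Fubini's theorem, both $u_s/u_{s+1}$ and $w_{s+1}/w_s$ have $\mu$-integral $\mu(\mathbb R)$. At $a$, both ratios are therefore at most $\mu(\mathbb R)/M\le1+3\beta S/M$. Also $w_0(a)\le K(0)\mu(\mathbb R)$ and $w_s(a)\ge MK(0)u_s(a)$. Hence

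$$\tfrac12\le u_s(a)\le\frac{w_s(a)}{MK(0)}\le2\qquad(0\le s\le2S). \tag{9}$$

*Step 3: the infinite ramp.* Let $K_0$ be the operator associated with $e^{\beta x}dx$ on all of $\mathbb R$. For $|\tau|\le1/2$, let $G_{\tau,z}(x)=e^{-\tau(x-z)^2/2}$. Completing squares gives

$$K_0G_{\tau,z}(x)=(1+\tau)^{-1/2}\exp\Big\{\beta x+\frac{\beta^2}2-\frac{\tau(x-z+\beta)^2}{2(1+\tau)}\Big\}, \tag{10}$$

$$K_0\big(1/K_0G_{\tau,z}\big)(x)=(1+\tau)\,e^{-\beta^2/2}\big/G_{\tau,z-\beta}(x). \tag{11}$$

Both integrands are multiples of normal densities. In (10), the mean is $(x+\beta+\tau z)/(1+\tau)$ and the variance is $1/(1+\tau)$. In the outer integral of (11), the mean is $(1+\tau)x-\tau(z-\beta)$ and the variance is $1+\tau$.

*Step 4: a lower barrier.* For $0\le s\le2S$, we claim that on $I$

$$u_s\ge L_s\overset{\text{def}}{=}e^{12B+s(\beta^2/2-3\theta)}\,G_{\theta,\,5\lambda-\beta s}. \tag{12}$$

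Note that $L_s\le e^{13B}$ everywhere, and that $L_0\le e^{-B/2}$ on $I$. Assume (12) for some $s<2S$. We first show that $w_s(x)\ge e^{-\theta}K_0L_s(x)$ for $x\in I$.

If $x\ge-6\sqrt B$, then by (9) the atom alone gives

$$w_s(x)\ge\tfrac12MK(12\sqrt B)\ge e^{14B}\ge K_0L_s(x).$$

If $x<-6\sqrt B$, then $x\le-8\theta\lambda$ by (7). The mean in (10) is then at most $-2\theta\lambda/(1+\theta)\le-\theta\lambda$. It exceeds the left end of $I$ by at least $\theta\beta S/(1+\theta)\ge\theta\lambda$. So it is interior, and (8) gives the desired bound.

Now (9) and (11) show that, on $I$,

$$\frac1{u_{s+1}}\le e^\theta K_0\big(1/K_0L_s\big)+2e^{-18B}\le\frac{(1+\theta)e^{-2\theta}+2e^{-5B}}{L_{s+1}}\le\frac1{L_{s+1}}.$$

This proves (12).

*Step 5: an upper barrier.* Put $z_s=-25\lambda-\beta s$. For $0\le s\le S$, we claim that on $I$

$$u_s\le U_s\overset{\text{def}}{=}e^{s(\beta^2/2+4\theta)}\,G_{-\theta,\,z_s}. \tag{13}$$

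This holds for $s=0$. Assume it for some $s<S$, and let $x\in I$. By (9), the atom contributes at most $e^{87B-x^2/2}$ to $w_s(x)$. By (10),

$$K_0U_s(x)\ge\exp\{-3B+\theta(x-z_s+\beta)^2/2\}.$$

If $x\le-10\lambda$, the atom contributes at most $e^{-13B}$, while $K_0U_s(x)\ge e^{-3B}$. If $x>-10\lambda$, it contributes at most $e^{87B}$, while $K_0U_s(x)\ge e^{109B}$. In both cases $w_s(x)\le e^\theta K_0U_s(x)$.

To bound $1/u_{s+1}(x)$ from below, discard the atom. The mean in (11) is $(1-\theta)x+\theta z_{s+1}$. It is interior, because $z_{s+1}$ lies in $I$ at distance at least $\lambda$ from both ends. By (8) and (11),

$$\frac1{u_{s+1}}\ge e^{-2\theta}K_0\big(1/K_0U_s\big)=\frac{(1-\theta)e^{2\theta}}{U_{s+1}}\ge\frac1{U_{s+1}}.$$

This proves (13).

*Step 6: the passage of the front.* Let $x^*=z_S$ and $\sigma=\lceil30\lambda/\beta\rceil$. Then $\sigma\le31\sqrt{S/\theta}\le S$, and the center of $L_{S+\sigma}$ is within $\beta$ of $x^*$. By (12) and (13),

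$$\log\frac{u_{S+\sigma}(x^*)}{u_S(x^*)}\ge12B+(\sigma-\theta)\frac{\beta^2}2-3\theta(S+\sigma)-4\theta S\ge2B. \tag{14}$$

*Step 7: discretization.* Cut $I$ into equal intervals of length between $e^{-B/2}/2$ and $e^{-B/2}$. Move the mass of each interval to one of its points, choosing $x^*$ in an interval that contains it. Round all masses, including the atom, up to multiples of $e^{-4B}$. This changes each by a factor of at most $1+2e^{-B/2}$. The resulting measure $\nu$ is proportional to the counting measure of at most $e^{92B}$ points, counted with multiplicity.

The interval $[-3\beta S,a]$ has length at most $B^2$. On it, $\log K(x-y)$ is $B^2$-Lipschitz in each variable, and hence so are $\log u_s$ and $\log w_s$. Thus $|\log(K_\nu f/K_\mu f)|\le e^{-B/3}$ there, for $f=u_s$ and $f=1/w_s$.

The map $f\mapsto1/K_\nu f$ does not increase the distance $\sup|\log(f/f')|$, so these errors at worst add. Over at most $4S$ steps they total less than 1. By (14), the discrete points satisfy $v_{2S+2\sigma}/v_{2S}\ge e^B$ at $x^*$.

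By Lemma 1, the same ratio is at most $(\max c_{2S})^\sigma$. Therefore

$$\log\max c_{2S}\ge\frac B\sigma\ge\frac1{31}\min\Big\{\frac B{\sqrt{2S}},\ \frac{B^{3/2}}S\Big\}.$$

Take $B=(\log n)/100$ and $S=\max\{t/2,\,2\cdot10^4\}$. For $n\ge n_0(q)$ we have $S\le B^{3/2}$ and $16qe^{92B}\le n$. Moreover, $S\le10^4t$, and $\max c_t\ge\max c_{2S}$ by Lemma 1. Lemma 2 now gives (6). ∎

### 6.4. Proof of Proposition 1

If $\inf\psi>0$, the filter is entrywise at most $(\psi(1)/\inf\psi)A_1$, and Theorem 1 applies.

Otherwise, fix an integer $m\ge2$ and choose $\Lambda\ge1$ with $m\psi(\Lambda)\le\psi(3)/m$. For a large integer $M$, put $y=\sqrt{\log m}$ and $y'=\sqrt{\log(M/\Lambda)}$. Place $1$, $m$ and $M$ points at $0$, $y$ and $y+y'$, with $h=1$.

The weight sum at $0$ is at most $2+\Lambda e^{-2yy'}$, which is at most 3 for large $M$. The weight sums at the other two locations are at least $\Lambda$ and $M$, respectively. Before row normalization, a row located at $y$ thus receives at least $\psi(3)/m$ from the lone point. It receives at most $m\psi(\Lambda)$ and $\Lambda\psi(M)$ from the other two groups.

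For large $M$, each of these last two amounts is at most $\psi(3)/m$. The lone point then has influence at least $m/3$. The filter is continuous in $W$, so Lemma 2 transfers this bound to images. Since $m$ is arbitrary, the column sums are unbounded. ∎

## 7. REFERENCES

[1] A. Buades, B. Coll, and J.-M. Morel, "A review of image denoising algorithms, with a new one," *Multiscale Model. Simul.*, vol. 4, pp. 490–530, 2005.

[2] S. H. Chan, T. Zickler, and Y. M. Lu, "Fast non-local filtering by random sampling: It works, especially for large images," in *Proc. IEEE ICASSP*, 2013.

[3] R. Sinkhorn and P. Knopp, "Concerning nonnegative matrices and doubly stochastic matrices," *Pacific J. Math.*, vol. 21, pp. 343–348, 1967.

[4] P. Milanfar, "Symmetrizing smoothing filters," *SIAM J. Imaging Sci.*, vol. 6, pp. 263–284, 2013.

[5] S. H. Chan, T. Zickler, and Y. M. Lu, "Understanding symmetric smoothing filters: A Gaussian mixture model perspective," arXiv:1601.00088, 2016.

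[6] C. D. Athalye, K. N. Chaudhury, and B. Kumar, "On the contractivity of plug-and-play operators," arXiv:2309.16899, 2023.

[7] L. Devroye and A. Krzyżak, "An equivalence theorem for $L_1$ convergence of the kernel regression estimate," *J. Statist. Plann. Inference*, vol. 23, pp. 71–82, 1989.

[8] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

[9] J. M. Aldaz, "A characterization of the uniform strong type (1,1) bounds for averaging operators," arXiv:1902.11080, 2019.

[10] T. Leinster and M. W. Meckes, "Maximizing diversity in biology and beyond," *Entropy*, vol. 18, article 88, 2016.

[11] R. Sinkhorn, "A relationship between arbitrary positive matrices and doubly stochastic matrices," *Ann. Math. Statist.*, vol. 35, pp. 876–879, 1964.

[12] N. Linial, A. Samorodnitsky, and A. Wigderson, "A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents," *Combinatorica*, vol. 20, pp. 545–568, 2000.

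[13] G. Wang, "Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis," arXiv:2606.28973, 2026.

[14] K. He, "Global Sinkhorn convergence and spectral stability of matrix scaling," arXiv:2611.08963, 2026.

[15] R. J. Berman, "The Sinkhorn algorithm, parabolic optimal transport and geometric Monge–Ampère equations," *Numer. Math.*, vol. 145, pp. 771–836, 2020.

[16] H. Janati, B. Muzellec, G. Peyré, and M. Cuturi, "Entropic optimal transport between unbalanced Gaussian measures has a closed form," in *Proc. NeurIPS*, 2020.

[17] R. R. Coifman and S. Lafon, "Diffusion maps," *Appl. Comput. Harmon. Anal.*, vol. 21, pp. 5–30, 2006.
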